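\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The route of a hybrid method]{The route and the sharp last-iterate rate of a hybrid method for equilibrium problems and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hieu's hybrid method solves a monotone equilibrium problem with one convex program per iteration and never evaluates a resolvent. We ask which route its iterates take, and prove that they follow the resolvent curve of the starting point. More generally, the hybrid (Haugazeau, CQ) method for a nonexpansive mapping with a fixed point stays within $O(t^{-1/2})$ of Browder's curve, at a parameter $t$ that grows at least like $\sqrt n$. This gives the residual bound $O(n^{-1/4})$ at every iterate, with no regularity assumption. The exponent is sharp even for convex minimization. When a fixed point constraint is added, the bound survives if every cut is made with the last computed point. Under the original farthest-point rule there is no uniform rate, already in $\R^3$.
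\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given a bifunction $f:C\times C\to\R$ and a nonexpansive mapping $S:C\to C$, we look for a point of $\Gamma=EP(f,C)\cap F(S)$, where $F(S)$ is the fixed point set of $S$ and
\[
EP(f,C)=\{x\in C: f(x,y)\ge0\ \text{for all } y\in C\}.
\]

Two classical devices produce the fixed point of a nonexpansive mapping $T$ that is nearest to a given point $x_0$. The first is regularization. Browder \cite{Br} and Halpern \cite{Hal} showed that the curve
\begin{equation}\label{browder}
p_t=\tfrac1t\,x_0+\bigl(1-\tfrac1t\bigr)Tp_t,\qquad t\ge1,
\end{equation}
converges to this point. The second is outer approximation:
\begin{equation}\label{CQ}
\left\{
\begin{array}{l}
C_n=\{z\in H:\|Tx_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in H:\ip{x_0-x_n}{z-x_n}\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0).
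\end{array}\right.
\end{equation}
This hybrid method goes back to Haugazeau \cite{Hau}. It was developed by Solodov and Svaiter \cite{SS}, Bauschke and Combettes \cite{BC}, and Nakajo and Takahashi \cite{NT}; see the survey \cite{Co}. For example, the exact method of \cite{SS} with a constant parameter is \eqref{CQ} for a reflected resolvent $T$.

For an equilibrium problem the natural choice of $T$ is built from the resolvent $J_\lambda$ of $f$ \cite{CH}, which is expensive to evaluate. Using an idea of Popov \cite{Po}, Malitsky and Semenov \cite{MS} gave a hybrid method for variational inequalities that needs only one projection onto $C$ per iteration. Hieu \cite{Hi} extended it to the problem above:
\begin{equation}\label{hieu}
\left\{
\begin{array}{l}
y_{n+1}=\argmin_{y\in C}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\},\\
z_{n+1}=\alpha y_{n+1}+(1-\alpha)Sy_{n+1},\\
C_n=\{z\in H:\|w_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n\},\\
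x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{array}\right.
\end{equation}
Here $w_{n+1}$ is whichever of $y_{n+1},z_{n+1}$ is farther from $x_n$, and the slack $\epsilon_n$ is computed from the latest iterates. The slack is designed so that the cuts $C_n$ keep every solution. We ask: \emph{which other points do these cuts keep, and what route does this force on the iterates?}

The estimate behind $\epsilon_n$ in \cite{Hi,MS} gives away a term $\|x_n-y_n\|^2$. When this term is restored, $\epsilon_n$ turns out to measure how far $(x_n,y_{n+1})$ is from the graph of $J_\lambda$. As a result, when $S=I$, the cuts keep each point $J_rx_0$ with $r\ge\lambda$ until the iterates have almost reached it. This leads to the following answers.

\begin{itemize}
\item \emph{Route.} The iterates of \eqref{CQ} satisfy $\|x_n-p_{t_n}\|\le\sqrt{2/t_n}\,\|x_n-x_0\|$ for a nondecreasing sequence $t_n\ge c\sqrt n$ (Theorems \ref{track} and \ref{speed}). So do those of \eqref{hieu} with $w_{n+1}=z_{n+1}$, for $T=(\alpha I+(1-\alpha)S)J_\lambda$. When $S=I$, the whole trajectory of \eqref{hieu} is within Hausdorff distance $O(\sqrt\lambda)$ of the curve $r\mapsto J_rx_0$ (Corollary \ref{curve}).
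\item \emph{Rate.} If a solution exists, the residuals of these methods are $O(n^{-1/4})$ at every iterate (Corollaries \ref{rate} and \ref{rateEP}). The exponent cannot be improved for any admissible choice of the parameters (Theorem \ref{lower}).
\item \emph{The farthest-point rule.} This rule is not needed for convergence, and when $S\ne I$ it rules out any uniform last-iterate rate (Theorem \ref{far}).
\end{itemize}

The earlier quantitative results on hybrid methods that we know are of two kinds. First, the classical inequality $\sum_n\|x_{n+1}-x_n\|^2\le\dist(x_0,F(T))^2$ bounds the \emph{smallest} of the first $n$ residuals by $O(n^{-1/2})$; see \cite{Al} for complexity bounds of this type. The residuals are not monotone, so this gives no rate for the current iterate. Second, there are rates under additional structure. Pang \cite{Pa} obtained the rate $O(n^{-1/2})$ in norm under a linear metric inequality, and showed that convergence can be arbitrarily slow without it; see also \cite{CP}. Comparison with the curve \eqref{browder} is a standard tool for Halpern's iteration, whose residual is $O(1/n)$ \cite{Li}. To our knowledge, neither such a comparison nor an unconditional last-iterate rate was known for hybrid methods, even for \eqref{CQ}.

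Section \ref{pre} collects the tools. Section \ref{main} contains the upper bounds, and Section \ref{ex} the two examples that give the lower bounds.

\section{Preliminaries}\label{pre}

We impose the following conditions on $f$. They are implied by those of \cite{Hi}, and do not include weak continuity.
\begin{itemize}
\item[(A1)] $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.
\item[(A2)] There are $c_1,c_2>0$ with $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for all $x,y,z\in C$.
\item[(A3)] $\limsup_{s\downarrow0}f(x+s(z-x),y)\le f(x,y)$ for all $x,y,z\in C$.
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
\end{itemize}
They hold for $f(x,y)=\ip{Ax}{y-x}$, with $c_1=c_2=L/2$, if $A$ is monotone and $L$-Lipschitz.

\begin{lemma}[\cite{CH}]\label{res}
Assume {\rm(A1), (A3), (A4)}. For $r>0$ and $x\in H$ there is exactly one point $J_rx\in C$ such that
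\[
rf(J_rx,y)+\ip{J_rx-x}{y-J_rx}\ge0\qquad\text{for all }y\in C.
\]
Moreover $F(J_r)=EP(f,C)$, and $J_r$ is firmly nonexpansive:
\[
\|J_rx-J_ry\|^2+\|(x-J_rx)-(y-J_ry)\|^2\le\|x-y\|^2 .
\]
\end{lemma}

We use the Karush--Kuhn--Tucker conditions in the following form. A point $x$ of a polyhedron $\{z:\ip{g_i}{z}\ge \tau_i,\ i=1,2\}$ is the projection of $0$ onto it if and only if $x$ is a nonnegative combination of those $g_i$ whose constraints are active at $x$.

Let $T:H\to H$ be nonexpansive. The contraction principle defines $p_t$ in \eqref{browder}. We write
\[
u_t=Tp_t,\qquad \rho_t=\|u_t-x_0\|,\qquad\text{so that}\qquad p_t=u_t-\tfrac1t(u_t-x_0).
\]
If $F(T)\neq\emptyset$, we put $x^\dagger=P_{F(T)}(x_0)$ and $d=\|x^\dagger-x_0\|$. The next lemma is classical \cite{Br,Hal}; we include its short proof.

\begin{lemma}\label{path}
Suppose $Tx_0\ne x_0$.
\begin{itemize}
\item[\rm i.] We have $\rho_t\ge\frac12\|Tx_0-x_0\|$. The function $t\mapsto\|p_t-x_0\|$ is continuous, strictly increasing, and zero at $t=1$.
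\item[\rm ii.] If $F(T)=\emptyset$, then $\|p_t\|\to\infty$. Otherwise $p_t\to x^\dagger$, $\|p_t-x^\dagger\|\le d$ and $\rho_t\le2d$.
\end{itemize}
\end{lemma}

\begin{proof}
Translate so that $x_0=0$. Then $\|T0\|\le\|p_t\|+\rho_t\le2\rho_t$. Subtracting the equations for $p_s$ and $p_t$ gives $\|p_s-p_t\|\le|s-t|\rho_t/t$, so the curve is continuous. It is injective, because $p_s=p_t$ implies $(1/s-1/t)u_t=0$. For $t>1$ we have $(I-T)p_t=-p_t/(t-1)$. Since $I-T$ is monotone, $\ip{p_s}{p_t-p_s}\ge0$ for $s<t$, that is,
\[
\|p_t-p_s\|^2\le\|p_t\|^2-\|p_s\|^2 .
\]
This proves i. It also shows that the curve converges if it is bounded, and its limit is then a fixed point. If $F(T)\neq\emptyset$, monotonicity gives $\ip{p_t}{x^\dagger-p_t}\ge0$. Hence $\|p_t\|^2+\|p_t-x^\dagger\|^2\le d^2$, and the limit is $x^\dagger$. Finally $\rho_t\le\|p_t-x^\dagger\|+d\le2d$.
\end{proof}

\section{Convergence analysis}\label{main}

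We first state the method in full, with two rules for the cut.

\begin{algorithm}\label{alg}
\textbf{Initialization.} Fix
\[
0<\lambda<\frac1{2(c_1+c_2)},\qquad k>\frac1{1-2\lambda(c_1+c_2)},\qquad \alpha\in[0,1).
\]
Put $\beta=2\lambda c_1$ and $\gamma=1-\frac1k-2\lambda c_2$, so that $0<\beta<\gamma<1$. Take $x_1=x_0\in H$, $y_0\in C$, and
$y_1=\argmin_{y\in C}\{\lambda f(y_0,y)+\frac12\|x_0-y\|^2\}$. For $n\ge1$ repeat the following steps.

\noindent\textbf{Step 1.} Compute $y_{n+1}$ and $z_{n+1}$ as in \eqref{hieu}, and
\[
\epsilon_n=k\|x_n-x_{n-1}\|^2+\beta\|y_n-y_{n-1}\|^2-\gamma\|y_{n+1}-y_n\|^2 .
\]
\textbf{Step 2.} Under \emph{rule} (L), let $w_{n+1}=z_{n+1}$. Under \emph{rule} (F), let $w_{n+1}$ be a point of $\{y_{n+1},z_{n+1}\}$ farthest from $x_n$. Compute $x_{n+1}=P_{\Omega_n}(x_0)$, where $\Omega_n=C_n\cap Q_n$, with $C_n$ from \eqref{hieu} and $Q_n$ from \eqref{CQ}.
\end{algorithm}

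\begin{remark}
Rule (F) gives the method of \cite{Hi} with constant $\alpha_n$, up to two adjustments. The constants $c_1,c_2$ appear in $\epsilon_n$ in the order required by the proof of \cite[Lemma 6]{Hi}; the algorithm there lists them in the opposite order. Also, $y_1$ is computed, as in \cite{MS}, instead of being set equal to $y_0$, because the first cut needs this. Neither adjustment affects Section \ref{ex}. The two rules coincide when $S=I$. That case covers \cite[Corollary 1]{Hi} and the method of \cite{MS}.
\end{remark}

The definition of $Q_n$ and the variational characterization of the projection give
\begin{equation}\label{Q}
\Omega_n\subset Q_{n+1},\qquad \|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2\quad\text{for }z\in Q_n .
\end{equation}
In particular $\|x_n-x_0\|$ is nondecreasing, and $x_{n+1}=x_n$ if and only if $x_n\in C_n$.

The next lemma extends \cite[Lemma 6]{Hi} from solutions to all points of $H$.

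\begin{lemma}\label{key}
Assume {\rm(A1)--(A4)} and put $E_n=k\|x_n-x_{n-1}\|^2+\beta\|y_n-y_{n-1}\|^2$. Under either rule, for $n\ge1$ and as long as the iterates are defined,
\begin{equation}\label{graph}
\|y_{n+1}-J_\lambda p\|^2\le\|x_n-p\|^2+\epsilon_n\qquad\text{for all }p\in H .
\end{equation}
Moreover $0\le\epsilon_n\le E_n$ and $E_{n+1}\le(\beta/\gamma)E_n+k\|x_{n+1}-x_n\|^2$.
\end{lemma}

\begin{proof}
For $j\ge0$, the optimality condition for $y_{j+1}$ is
\[
\ip{y_{j+1}-x_j}{y-y_{j+1}}\ge\lambda f(y_j,y_{j+1})-\lambda f(y_j,y),\qquad y\in C .
\]
Let $v=J_\lambda p$. Add the cases $(j,y)=(n,v)$ and $(j,y)=(n-1,y_{n+1})$, and use (A2):
\begin{multline*}
2\ip{y_{n+1}-x_n}{v-y_{n+1}}+2\ip{y_n-x_{n-1}}{y_{n+1}-y_n}\\
\ge-2\lambda f(y_n,v)-2\lambda c_1\|y_n-y_{n-1}\|^2-2\lambda c_2\|y_{n+1}-y_n\|^2 .
\end{multline*}
The left side equals
\[
\|x_n-v\|^2-\|y_{n+1}-v\|^2-\|x_n-y_n\|^2-\|y_{n+1}-y_n\|^2+2\ip{x_n-x_{n-1}}{y_{n+1}-y_n},
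\]
and its last term is at most $k\|x_n-x_{n-1}\|^2+\frac1k\|y_{n+1}-y_n\|^2$. By (A1) and Lemma \ref{res}, $\lambda f(y_n,v)\le-\lambda f(v,y_n)\le\ip{v-p}{y_n-v}$. Therefore
\begin{align*}
\|y_{n+1}-v\|^2&\le\|x_n-v\|^2-\|x_n-y_n\|^2+2\ip{v-p}{y_n-v}+\epsilon_n\\
&=\|x_n-p\|^2-\|(x_n-y_n)-(p-v)\|^2+\epsilon_n .
\end{align*}
This proves \eqref{graph}. Taking $p=x_n$ gives $0\le\epsilon_n=E_n-\gamma\|y_{n+1}-y_n\|^2$, and the remaining assertions follow.
\end{proof}

The rest of the analysis uses only these properties, so we give them a name.

\begin{definition}\label{proc}
Let $T:H\to H$ be nonexpansive, $k\ge1$ and $q\in[0,1)$. A \emph{hybrid process for $T$} is an iteration $x_1=x_0$, $x_{n+1}=P_{\Omega_n}(x_0)$, where $\Omega_n=C_n\cap Q_n$ and
\[
C_n=\{z\in H:\ell_n(z)\ge0\},\qquad \ell_n(z)=\tfrac12\bigl(\|x_n-z\|^2+\epsilon_n-\|z_{n+1}-z\|^2\bigr),
\]
such that for all $n\ge1$ and some numbers $E_n$,
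\begin{gather}
\|z_{n+1}-Tp\|^2\le\|x_n-p\|^2+\epsilon_n\qquad\text{for all }p\in H,\tag{H1}\\
0\le\epsilon_n\le E_n,\qquad E_{n+1}\le q^2E_n+k\|x_{n+1}-x_n\|^2 .\tag{H2}
\end{gather}
\end{definition}

The scheme \eqref{CQ}, started from $x_1=x_0$, is a hybrid process with $z_{n+1}=Tx_n$, $\epsilon_n=0$, $k=1$, $q=0$ and $E_n=\|x_n-x_{n-1}\|^2$. By Lemma \ref{key}, Algorithm \ref{alg} under rule (L) is a hybrid process for
\begin{equation}\label{T}
T=(\alpha I+(1-\alpha)S)J_\lambda,\qquad\text{with } q^2=\beta/\gamma,\quad E_1=\beta\|y_1-y_0\|^2 .
\end{equation}
Below, $M$ denotes positive constants that depend only on $k$ and $q$ and may change from one occurrence to the next.

\begin{theorem}\label{track}
Consider a hybrid process for $T$ with $Tx_0\ne x_0$. Every $\Omega_n$ is nonempty, whether or not $T$ has a fixed point. For each $n\ge1$, either $x_n=x^\dagger$, in which case we put $t_n=\infty$, or there is a unique $t_n\ge1$ with $\|p_{t_n}-x_0\|=\|x_n-x_0\|$. The sequence $\{t_n\}$ is nondecreasing, and for $t=t_n<\infty$,
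\begin{equation}\label{near}
\|x_n-p_t\|\le\sqrt{2/t}\,\|x_n-x_0\|,\qquad \max\{\|x_n-u_t\|,\ \|x_{n+1}-x_n\|\}\le\sqrt{2/t}\,\rho_t .
\end{equation}
\end{theorem}

\begin{proof}
Translate so that $x_0=0$. Then $p_t=(1-1/t)u_t$.

\noindent\textbf{Claim 1.} If $x_1,\dots,x_n$ are defined and $\|x_n\|\le\|p_t\|$, then $u_t\in\Omega_n$ and
\begin{equation}\label{margin}
\ell_n(u_t)\ge\frac{\rho_t^2-\|x_n\|^2}{4t}.
\end{equation}

Indeed, $\ip{u_t}{u_t-x_n}\ge\rho_t(\rho_t-\|p_t\|)=\rho_t^2/t$. So (H1) with $p=p_t$ gives
\[
\ell_n(u_t)\ge\frac{\|x_n-u_t\|^2-\|x_n-p_t\|^2}2=\frac{\ip{u_t}{u_t-x_n}}t-\frac{\rho_t^2}{2t^2}\ge\frac{\ip{u_t}{u_t-x_n}}{2t}.
\]
Since $2\ip{u_t}{u_t-x_n}\ge\rho_t^2-\|x_n\|^2$, we obtain \eqref{margin}. The same argument applies to all earlier indices, so $u_t\in C_1\cap\dots\cap C_n$. As $Q_1=H$ and $\Omega_j\subset Q_{j+1}$, induction gives $u_t\in\Omega_n$.

\noindent\textbf{Claim 2.} The sequences $\{x_n\}$ and $\{t_n\}$ are well defined.

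If $F(T)=\emptyset$, then by Lemma \ref{path} Claim 1 applies to any given $x_n$ for large $t$, so $\Omega_n\ne\emptyset$. If $F(T)\ne\emptyset$, then (H1) and the same induction give $x^\dagger\in\Omega_n$. By \eqref{Q},
\begin{equation}\label{dagger}
\|x_n-x^\dagger\|^2\le d^2-\|x_n\|^2,
\end{equation}
so $\|x_n\|<d$ unless $x_n=x^\dagger$. Lemma \ref{path} now gives the existence, uniqueness and monotonicity of $t_n$.

\noindent\textbf{Claim 3.} The estimates \eqref{near} hold.

For $t=t_n$, Claim 1 gives $u_t\in Q_n$, that is, $\ip{x_n}{p_t}\ge(1-1/t)\|x_n\|^2$. Since $\|p_t\|=\|x_n\|$, this is the first estimate. Also $u_t\in\Omega_n$ gives $\|x_{n+1}\|\le\rho_t$. By \eqref{Q}, both $\|x_n-u_t\|^2$ and $\|x_{n+1}-x_n\|^2$ are at most $\rho_t^2-\|p_t\|^2\le2\rho_t^2/t$.
\end{proof}

Next we estimate how fast the iterates advance along the curve. The growth of $\|x_n-x_0\|$ alone would give the bound below with an extra factor $\log t$. To remove that factor we show that short steps move towards $u_t$.

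\begin{theorem}\label{speed}
In the setting of Theorem \ref{track}, for every $t\in[1,\infty)$,
\begin{equation}\label{count}
\#\{n\ge1:t_n\le t\}\le Mt^2\bigl(1+E_1/\rho_t^2\bigr).
\end{equation}
Hence $t_n\ge c\sqrt n$, where $c>0$ depends only on $k$, $q$ and $E_1/\|Tx_0-x_0\|^2$. Moreover, for every $t\ge1$ some iterate satisfies $\|x_n-u_t\|\le\sqrt{2/t}\,\rho_t$.
\end{theorem}

\begin{proof}
Again let $x_0=0$. Fix $t$ and write $u=u_t$, $\rho=\rho_t$ and $\mathcal N=\{n\ge1:t_n\le t\}$. Put
\begin{gather*}
g_n=z_{n+1}-x_n,\qquad s_n=\|x_{n+1}-x_n\|,\qquad \omega_n=s_n+\sqrt{E_n},\\
\delta_n=\|u-x_n\|,\qquad \mu_n=\ip{x_n}{u-x_n},\qquad \Delta_n=\rho^2-\|x_n\|^2=\delta_n^2+2\mu_n,\qquad V_n=\Delta_n+\frac{E_n}{2k}.
\end{gather*}
For $n\in\mathcal N$ we have $u\in Q_n\cap Q_{n+1}$, so $\mu_n,\mu_{n+1}\ge0$ and $V_{n+1}\ge0$. Also $\Delta_n\ge\rho^2-\|p_t\|^2\ge\rho^2/t$. From $x_{n+1}\in C_n$ we get $\|z_{n+1}-x_{n+1}\|\le\omega_n$, hence $\|g_n\|\le2\omega_n$.

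\noindent\textbf{Claim 1.} For $n\in\mathcal N$,
\begin{equation}\label{V}
\omega_n^2\le M(V_n-V_{n+1}),\qquad V_n\le257\,t^2\omega_n^2 .
\end{equation}

By \eqref{Q} and (H2), $V_n-V_{n+1}\ge\frac12s_n^2+\frac{1-q^2}{2k}E_n$, which gives the first inequality. By \eqref{margin},
\[
\frac{\Delta_n}{4t}\le\ell_n(u)=\ip{g_n}{u-x_n}-\frac{\|g_n\|^2-\epsilon_n}{2}\le2\omega_n\sqrt{\Delta_n}+\frac{\omega_n^2}2 .
\]
This forces $\omega_n\ge\sqrt{\Delta_n}/(16t)$. Together with $E_n\le\omega_n^2$, it gives the second inequality.

By Claim 1, each $n\in\mathcal N$ with $V_n>\rho^2/2$ has $V_n-V_{n+1}\ge\rho^2/(Mt^2)$. Since $V_1\le\rho^2+E_1$, there are at most $Mt^2(1+E_1/\rho^2)$ such indices. We split the other indices into the sets
\[
I_i=\{n\in\mathcal N:V/2<V_n\le V\},\qquad V=2^{-i}\rho^2,\quad i\ge1 .
\]
Fix $i$ with $I_i\neq\emptyset$. Then $V\ge\rho^2/t$, so $\sqrt V\le tV/\rho$. By Claim 1, $I_i$ is a finite interval of integers and $\sum_{I_i}\omega_n^2\le MV$. Call $n\in I_i$ \emph{long} if $\omega_n>\rho/(16t)$, and \emph{short} otherwise. Then
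\begin{equation}\label{long}
\sum_{\rm long}s_n\le\frac{16t}\rho\sum_{I_i}\omega_n^2\le\frac{MtV}\rho .
\end{equation}

\noindent\textbf{Claim 2.} If $n$ is short, then $s_n/\omega_n\le32\,t\,(\delta_n-\delta_{n+1})/\sqrt V$.

For such $n$ we have $\|g_n\|\le\rho/(8t)$ and $E_n\le\rho^2/(256t^2)\le V/4$, so $\Delta_n\ge V/4$. Also $\Delta_n\le\rho^2/2$, so $\|x_n\|\ge\rho/2$. The Karush--Kuhn--Tucker conditions give $a,b\ge0$ with
\[
x_{n+1}=ax_n+bg_n,\qquad a\ip{x_n}{x_{n+1}-x_n}=0,\qquad b\,\ell_n(x_{n+1})=0 .
\]
Taking the inner product with $u-x_{n+1}$ gives $\mu_{n+1}=a\mu_n+b\,\ell_n(u)$. From $\|x_n\|\le\|x_{n+1}\|\le a\|x_n\|+b\|g_n\|$ we get $a\ge1-b/(4t)$. Using \eqref{margin} and $0\le\mu_n\le\Delta_n/2$, we obtain
\[
\delta_n^2-\delta_{n+1}^2\ge2(\mu_{n+1}-\mu_n)\ge\frac{b}{2t}(\Delta_n-\mu_n)\ge\frac{b\Delta_n}{4t}.
\]
Since $\delta_n+\delta_{n+1}\le2\sqrt{\Delta_n}$, it follows that $\delta_n-\delta_{n+1}\ge b\sqrt V/(16t)$. On the other hand,
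\[
s_n^2\le\ip{x_{n+1}}{x_{n+1}-x_n}=b\ip{g_n}{x_{n+1}-x_n}\le2b\,\omega_ns_n ,
\]
so $s_n/\omega_n\le2b$. This proves the claim.

\noindent\textbf{Claim 3.} $\#I_i\le Mt^2\,2^{-i/4}$.

The sum $\sum_{I_i}(\delta_n-\delta_{n+1})$ telescopes and is at most $\sqrt V$. Since $|\delta_n-\delta_{n+1}|\le s_n$, \eqref{long} gives
\[
\sum_{\rm short}(\delta_n-\delta_{n+1})\le\sqrt V+\sum_{\rm long}s_n\le\frac{MtV}{\rho}.
\]
By Claim 2 and the Cauchy--Schwarz inequality,
\[
\sum_{\rm short}s_n\le\Bigl(\sum_{\rm short}\frac{s_n}{\omega_n}\Bigr)^{1/2}\Bigl(\sum_{I_i}\omega_n^2\Bigr)^{1/2}\le M\Bigl(\frac{t^2\sqrt V}{\rho}\Bigr)^{1/2}\sqrt V=Mt\sqrt V\,2^{-i/4}.
\]
As $\sqrt V\le tV/\rho\le t\sqrt V\,2^{-i/4}$, the same bound holds for $\sqrt V+\sum_{I_i}s_n$. By (H2), $\sqrt{E_{n+1}}\le q\sqrt{E_n}+\sqrt k\,s_n$, and $E_n\le2kV$ at the first index of $I_i$. Hence $(1-q)\sum_{I_i}\sqrt{E_n}\le\sqrt{2kV}+\sqrt k\sum_{I_i}s_n$, and so
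\[
\sum_{I_i}\omega_n\le Mt\sqrt V\,2^{-i/4}.
\]
By \eqref{V}, each term on the left is at least $\sqrt V/(23t)$. This proves the claim.

Summing over $i$ gives \eqref{count}. Applying it with $t=t_n$ and using Lemma \ref{path}.i gives $t_n\ge c\sqrt n$. Finally, let $n$ be the first index outside $\mathcal N$. Then $n\ge2$ and $u\in\Omega_{n-1}\subset Q_n$. By \eqref{Q}, $\|u-x_n\|^2\le\rho^2-\|p_t\|^2\le2\rho^2/t$.
\end{proof}

\begin{corollary}\label{rate}
If $F(T)\ne\emptyset$, every hybrid process for $T$ converges strongly to $x^\dagger$. With $D=d+\sqrt{E_1}$,
\[
\|x_n-Tx_n\|+\|x_{n+1}-x_n\|+\sqrt{E_n}\le MD\,n^{-1/4}\qquad\text{for all }n\ge1 .
\]
In particular, \eqref{CQ} satisfies $\|x_n-Tx_n\|\le Md\,n^{-1/4}$ with an absolute constant $M$.
\end{corollary}

\begin{proof}
If $x_n=x^\dagger$, then $x_n\in C_n$ by (H1), and the first two terms vanish. If $Tx_0=x_0$, this holds for all $n$. Otherwise $t_n\to\infty$, and convergence follows from \eqref{dagger} and Lemma \ref{path}.

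Let $t=t_n<\infty$. By \eqref{count}, $n\le Mt^2(\rho_t^2+E_1)/\rho_t^2$. Since $\rho_t\le2d$,
\begin{equation}\label{star}
\rho_t/t\le MD\,n^{-1/2},\qquad \rho_t/\sqrt t\le MD\,n^{-1/4}.
\end{equation}
Now $\|x_n-Tx_n\|\le\|x_n-u_t\|+\|p_t-x_n\|$ and $\|x_n-x_0\|\le\rho_t$, so \eqref{near} bounds the first two terms. For the third, (H2) gives
\[
E_n\le q^{2(n-1)}E_1+k\sum_{j=1}^{n-1}q^{2(n-1-j)}\|x_{j+1}-x_j\|^2 .
\]
Since $j^{-1/2}\le(n-j+1)^{1/2}n^{-1/2}$, the right side is at most $MD^2n^{-1/2}$.
\end{proof}

For Algorithm \ref{alg}, the equilibrium residual and the fixed point residual each obey this bound.

\begin{corollary}\label{rateEP}
Assume {\rm(A1)--(A4)} and $\Gamma\ne\emptyset$. Under rule {\rm(L)}, and under either rule if $S=I$, the sequences $\{x_n\},\{y_n\},\{z_n\}$ converge strongly to $P_\Gamma(x_0)$. For all $n\ge1$,
\[
\|x_n-J_\lambda x_n\|+\|y_{n+1}-x_n\|+(1-\alpha)\|y_{n+1}-Sy_{n+1}\|\le M\,\frac{\dist(x_0,\Gamma)+\|y_1-y_0\|}{n^{1/4}} .
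\]
\end{corollary}

\begin{proof}
Take $T$ from \eqref{T}. For $x^*\in\Gamma$ and $p\in H$, Lemma \ref{res} gives
\[
\|p-J_\lambda p\|^2\le\|p-x^*\|^2-\|Tp-x^*\|^2\le2\|p-x^*\|\,\|p-Tp\| .
\]
Hence $F(T)=\Gamma$. If $x_n=x^\dagger$, then $x_n=J_\lambda x_n$. Otherwise take $t=t_n$, $p=p_t$ and $x^*=x^\dagger$, which gives $\|p_t-J_\lambda p_t\|^2\le2d\rho_t/t$. Since $I-J_\lambda$ is nonexpansive, \eqref{near} and \eqref{star} yield $\|x_n-J_\lambda x_n\|\le MDn^{-1/4}$.

By \eqref{graph}, both $\|y_{n+1}-J_\lambda x_n\|$ and $\|z_{n+1}-Tx_n\|$ are at most $\sqrt{E_n}$. Also $(1-\alpha)\|y_{n+1}-Sy_{n+1}\|=\|z_{n+1}-y_{n+1}\|$. The rest follows from Corollary \ref{rate}.
\end{proof}

\begin{corollary}\label{curve}
Assume {\rm(A1)--(A4)} and $S=I$. Then $u_t=J_{\lambda t}x_0$. Suppose also that $EP(f,C)\ne\emptyset$, that $x_0\in C$, and that $g$ is a subgradient of $f(x_0,\cdot)$ at $x_0$. Then the Hausdorff distance between the sets $\{x_n:n\ge1\}$ and $\{J_rx_0:r>0\}$ is at most $\sqrt{2\lambda d\|g\|}$.
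\end{corollary}

\begin{proof}
Here $u_t=J_\lambda p_t$ and $u_t-p_t=(u_t-x_0)/t$. Multiplying the inequality of Lemma \ref{res} by $t$ shows that $u_t=J_{\lambda t}x_0$. For $u=J_rx_0$ we have
\[
\|u-x_0\|^2\le rf(u,x_0)\le-rf(x_0,u)\le r\|g\|\,\|u-x_0\|,
\]
and $\|u-x_0\|\le d$ by firm nonexpansiveness. Thus $\|u-x_0\|^2\le rd\|g\|$, and in particular $2\rho_t^2/t\le2\lambda d\|g\|$. We may assume $x_0\notin EP(f,C)$. Theorem \ref{track} places every iterate within the stated distance of the curve, whose closure contains $x^\dagger$. Theorem \ref{speed} places every $J_rx_0$ with $r\ge\lambda$ within that distance of an iterate. For $r<\lambda$ the iterate $x_1=x_0$ serves.
\end{proof}

\begin{remark}
The proof of Theorem \ref{track} uses only (H1), \eqref{Q}, and the fact that $u_t$ and $x^\dagger$ lie in $\Omega_n$ whenever they lie in $C_1\cap\dots\cap C_n$. So \eqref{near} also holds for the shrinking projection method \cite{TTK}, in which $\Omega_n=C_1\cap\dots\cap C_n$. It also holds when $T$ maps $C$ into $C$, $x_0\in C$, and $\Omega_n$ is intersected with $C$ as in \cite{NT}.
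\end{remark}

\section{Examples}\label{ex}

Fix any admissible parameters $c_1,c_2,\lambda,k,\alpha$. In both examples $C=H$ is a Euclidean space and
\begin{equation}\label{phi}
f(x,y)=\bigl(\varphi(y)-\varphi(x)\bigr)/\lambda,
\end{equation}
where $\varphi$ is a maximum of finitely many affine functions. This $f$ satisfies (A1)--(A4), and the assumptions of \cite{Hi}, for all $c_1,c_2>0$. The resolvent $J=J_\lambda$ is the proximal mapping of $\varphi$, so $Jx=b$ if and only if $x-b\in\partial\varphi(b)$. The algorithm computes $y_{n+1}=Jx_n$. We take $y_0=Jx_0$, so that $y_1=y_0$ and $\epsilon_1=E_1=0$.

Suppose that $x_{n-2}=x_{n-1}=\bar x$ and $x_n=x$. As long as the iterates stay at $x$, the slacks $\epsilon_n,\epsilon_{n+1},\epsilon_{n+2}$ are
\begin{equation}\label{slacks}
k\|x-\bar x\|^2-\gamma\|Jx-J\bar x\|^2,\qquad \beta\|Jx-J\bar x\|^2,\qquad 0 .
\end{equation}
Iteration $j$ is \emph{idle}, meaning $x_{j+1}=x_j$, exactly when $\epsilon_j\ge\|w_{j+1}-x_j\|^2$.

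\medskip
\noindent\textit{Example 1.} Here the iterates visit about $h^{-2}$ points at distance of order $h$ from a line. Then a cut whose normal is almost radial sends them to distance of order $\sqrt h$. We prescribe the trajectory and then interpolate a convex function, as is usual for worst-case constructions \cite{NY,THG}.

\begin{theorem}\label{lower}
There is $c>0$, depending only on $k$ and $\beta$, with the following property. For infinitely many $n$ there is a problem of the form \eqref{phi}, with $S=I$, $y_1=y_0$ and $\dist(x_0,\Gamma)\le5$, on which Algorithm \ref{alg} gives
\[
\|y_{n+1}-x_n\|=\|x_n-Jx_n\|\ge c\,n^{-1/4}.
\]
The same lower bound for $\|x_n-Jx_n\|$ holds for the scheme \eqref{CQ} with $T=J$, with an absolute constant $c$.
\end{theorem}

\begin{proof}
Since $k>1$, we can fix $\kappa\in(0,\frac14]$ with
\begin{equation}\label{kappa}
k(1-\kappa)^2\ge1+3\kappa^2,\qquad 2\kappa^2\le\beta .
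\end{equation}
For an integer $m$ put
\[
\sigma=\frac\kappa2,\qquad r=\frac1{2^m-1},\qquad \nu=\frac r{1-\kappa},\qquad h=\frac\nu\sigma,\qquad N=\lfloor h^{-2}\rfloor .
\]
All estimates below are for $m$ sufficiently large in terms of $\kappa$, and the constants in $O(\cdot)$ are absolute. Let $e_0,\dots,e_{N+1}$ be an orthonormal basis of $H=\R^{N+2}$, and let $x_0=0$. Put $h_j=h$ for $1\le j\le N$, $h_{N+1}=\sigma\sqrt h$, and
\[
a_j=(1+h^2)^{j-1}\in[1,3),\qquad \xi_j=e_0+h_je_j,\qquad v_j=a_j\xi_j\qquad(1\le j\le N+1).
\]
For $j\le N$,
\begin{equation}\label{orth}
\ip{\xi_j}{v_{j+1}-v_j}=0,\qquad \ip{\xi_{j+1}}{v_{j+1}-v_j}=a_j(h^2+h_{j+1}^2+h^2h_{j+1}^2).
\end{equation}
With numbers $\theta_j$ to be chosen, define
\[
g_j=\theta_j\xi_{j+1}-(\theta_j-\nu)\xi_j\quad(1\le j\le N),\qquad g_{N+1}=\nu e_0-\tfrac12a_{N+1}h_{N+1}e_{N+1}.
\]
Every $g_j$ has $e_0$-coordinate $\nu$. Let $b_j=v_j+g_j$ for $1\le j\le N+1$, and $b_0=(1+r)v_1$. Then $v_1=(1-2^{-m})b_0$. Finally let $\eta_1=\beta\|b_1-b_0\|^2$ and $\eta_j=0$ for $j\ge2$.

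\noindent\textbf{Claim 1.} There are $\theta_j\in[\sigma^2/24,\sigma^2]$ for $j<N$, and $\theta_N\in[h/8,h]$, such that
\begin{equation}\label{cut}
2\ip{g_j}{v_{j+1}-v_j}-\|g_j\|^2+\eta_j=0\qquad(1\le j\le N).
\end{equation}

In these ranges $\theta_j\ge\nu$. We have
\[
\|g_j\|^2=\nu^2+(\theta_j-\nu)^2h^2+\theta_j^2h_{j+1}^2,\qquad b_1-b_0=\kappa\nu e_0-(\theta_1-\kappa\nu)he_1+\theta_1he_2,
\]
and therefore
\begin{equation}\label{sizes}
\|g_j\|^2\le(1+\kappa^2)\nu^2\quad(j\le N),\qquad \|b_1-b_0\|^2\le2\kappa^2\nu^2\le\nu^2/8 .
\end{equation}
The left side of \eqref{cut} is a continuous function of $\theta_j$ alone. For $j<N$, by \eqref{orth}, it equals $h^2(4a_j\theta_j-2\theta_j^2-\sigma^2)+\eta_j+O(h^3)$. For $j=N$ it equals $\sigma^2h(2a_N\theta_N-h)+O(h^3)$. In both cases it is negative at the left end of the stated interval and positive at the right end. This proves the claim.

\noindent\textbf{Claim 2.} There is a function $\varphi$, minimized at $5e_0$, such that $Jv_j=b_j$ for $1\le j\le N+1$ and $J((1-2^{-i})b_0)=b_0$ for $0\le i<m$.

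Put $b_{N+2}=5e_0$. Let $\pi_0=2\sigma^4h^2$, $\pi_N=-h^3$, and $\pi_i=0$ for the other $i\le N+2$. Define
\[
\psi_0(x)=\pi_0+\max_{2r\le s\le1+r}\ip{\nu e_0-sv_1}{x-b_0},\qquad
\psi_j(x)=\pi_j+\ip{\nu e_0-g_j}{x-b_j}\quad(1\le j\le N+1).
\]
We check that $\psi_j(b_i)\le\pi_i$ for $0\le j\le N+1$, $0\le i\le N+2$ and $i\ne j$. All $b_i$ have nonnegative coordinates, and for $1\le j\le N$,
\[
b_j=(a_j+\nu)e_0+(a_j-\theta_j+\nu)he_j+\theta_jh_{j+1}e_{j+1}.
\]

First let $1\le j\le N$. Then
\[
\psi_j(b_i)\le\pi_j+\theta_j^2h_{j+1}^2-(\theta_j-\nu)h\ip{e_j}{b_j-b_i}.
\]
If $(j,i)=(1,0)$, then $\ip{e_1}{b_1-b_0}\ge-\theta_1h$, so $\psi_1(b_0)\le2\theta_1^2h^2\le\pi_0$. In all other cases $\ip{e_j}{b_j-b_i}\ge(1-2\sigma^2)h\ge h/2$. For $j<N$ this gives $\psi_j(b_i)\le-\theta_jh^2/4\le-h^3\le\pi_i$. For $j=N$ it gives $\psi_N(b_i)\le-h^3+\sigma^2h^3<0\le\pi_i$.

Next let $j=N+1$ and $B=\frac12a_{N+1}h_{N+1}$. Since $\ip{e_{N+1}}{b_i}\le h\,h_{N+1}$,
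\[
\psi_{N+1}(b_i)=B\bigl(\ip{e_{N+1}}{b_i}-B\bigr)\le-\sigma^2h/8\le\pi_i .
\]

Finally let $j=0$. For $i\ge1$ we have $\ip{e_0}{b_i-b_0}\ge\kappa\nu$ and $\ip{e_1}{b_i-b_0}\ge-2h$. If $s\ge2r$, then $s\ge\frac32\nu$, and so
\[
\ip{\nu e_0-sv_1}{b_i-b_0}\le-\tfrac13s\kappa\nu+2sh^2\le-\tfrac14s\kappa\nu\le-\tfrac38\kappa\nu^2 .
\]
As $\pi_0\le\kappa\nu^2/8$, we get $\psi_0(b_i)\le-\kappa\nu^2/4\le\pi_i$.

Now set
\[
\varphi(x)=\max\Bigl\{-4\nu,\ \max_{0\le j\le N+1}\psi_j(x)-\nu\ip{e_0}{x}\Bigr\}.
\]
Then $\varphi(5e_0)=-4\nu=\min\varphi$. For $j\le N+1$ we have $\pi_j-\nu\ip{e_0}{b_j}>-4\nu$, so the maximum at $b_j$ is attained by the piece $\psi_j$. Hence $-g_j\in\partial\varphi(b_j)$ for $j\ge1$, and $-sv_1\in\partial\varphi(b_0)$ for $2r\le s\le1+r$. Since $2^{-i}b_0=2^{m-i}r\,v_1$, the claim follows.

\noindent\textbf{Claim 3.} $x_n=v_{N+1}$ for $n=2m+3N-1$.

Suppose that the current iterate is $v_j$, with $j\le N$, and that the slack is $\eta_j$. By \eqref{orth} and \eqref{cut}, $v_{j+1}$ lies on the boundaries of both halfspaces. It is a nonnegative combination of their normals $v_j$ and $g_j$, because $\theta_j\xi_{j+1}=g_j+(\theta_j-\nu)\xi_j$. So the next iterate is $v_{j+1}$.

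We now follow the algorithm using \eqref{slacks}. Since $\epsilon_1=0$, we have $x_2=b_0/2$. At $x=(1-2^{-i})b_0$ with $1\le i<m$, the first slack is $k\|Jx-x\|^2$, so that iteration is idle. The second slack is zero, and the iterate moves to the midpoint of $x$ and $b_0$. Thus $x_{2m}=v_1$.

At $v_1$ the first slack is at least $k(1-\kappa)^2\nu^2-2\kappa^2\nu^2\ge\|g_1\|^2$, by \eqref{kappa} and \eqref{sizes}. The second slack is $\eta_1$. Thus $x_{2m+2}=v_2$.

At $v_j$ with $2\le j\le N$, the first slack is at least $(k-\gamma)\|v_j-v_{j-1}\|^2\ge h^2$, because $J$ is nonexpansive and $k-\gamma\ge1$. The second is $\beta\|b_j-b_{j-1}\|^2\ge\beta h^2/4$. Both are at least $2\nu^2\ge\|g_j\|^2$, by \eqref{kappa} and \eqref{sizes}. So two iterations are idle, and the third moves to $v_{j+1}$. This proves the claim.

For this $n$ we have $n\ge h^{-2}$, and hence
\[
\|x_n-Jx_n\|=\|g_{N+1}\|\ge\tfrac12\sigma\sqrt h\ge\tfrac12\sigma\,n^{-1/4}.
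\]
For \eqref{CQ}, take $\kappa=1/4$ and $\eta_1=0$. Condition \eqref{kappa} was used only for the idle iterations, which no longer occur. The scheme visits the same list of points and reaches $v_{N+1}$ at $n=m+N+1\ge h^{-2}$.
\end{proof}

The example shows that Theorems \ref{track} and \ref{speed} are each sharp in order. Indeed, $\|x_n-Tx_n\|\le2\sqrt{2/t_n}\,\rho_{t_n}$ forces $t_n=O(\sqrt n)$. Since also $t_n\ge c\sqrt n$, the inequality $\|x_n-Tx_n\|\le2\|x_n-p_{t_n}\|+\rho_{t_n}/t_n$ forces $\|x_n-p_{t_n}\|$ to be of order $t_n^{-1/2}$.

\medskip
\noindent\textit{Example 2.} Under rule (F) the cuts come from two different mappings. A switch from one to the other can turn $\Omega_n$ into a thin wedge with a distant edge.

\begin{theorem}\label{far}
For every sufficiently large even $n$ there is a problem in $\R^3$, with $f$ of the form \eqref{phi}, $S$ the projection onto a polyhedron, $y_1=y_0$ and $\dist(x_0,\Gamma)\le2/(1-\alpha)$, on which Algorithm \ref{alg} under rule {\rm(F)} gives
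\[
\|x_n-Sx_n\|\ge\tfrac1{12},\qquad \|y_{n+1}-Sy_{n+1}\|\ge\tfrac1{12}.
\]
\end{theorem}

\begin{proof}
Write $n=2m+2$, $r=2^{-m}$ and $x=(x^{(1)},x^{(2)},x^{(3)})$. Fix $c\in(2,3)$ with $(c-1)^2<k$. Let $\zeta$ be the smaller root of $\zeta=c^2r^2+\zeta^2$. Then $\zeta\ge c^2r^2$ and $\zeta/r^2\to c^2$ as $m\to\infty$. Put $z=(-cr,\zeta,0)$, so that $\|z\|^2=\zeta$. Take $x_0=(-1,0,0)$, $\varphi(x)=\max\{-x^{(1)},0\}$, and $S=P_K$ with
\[
K=\Bigl\{x:\ \ip zx\ge\frac\zeta{1-\alpha},\quad x^{(2)}-x^{(3)}\le\frac\zeta{1-\alpha}\Bigr\}.
\]
The point $(0,1,1)/(1-\alpha)$ lies in $\Gamma$, which gives the bound on $\dist(x_0,\Gamma)$. The projection of $0$ onto the first halfspace of $K$ is $z/(1-\alpha)$, and it lies in the second. Hence $S0=z/(1-\alpha)$.

If $x_j=(-s,0,0)$ with $0\le s\le1$, then $y_{j+1}=0$, $z_{j+1}=z$, and
\[
\|z_{j+1}-x_j\|^2-\|y_{j+1}-x_j\|^2=\zeta-2crs .
\]
For large $m$ this is negative when $s\ge2r$ and positive when $s=r$. So rule (F) selects $w_{j+1}=0$ while $s\ge2r$. By \eqref{slacks}, the algorithm alternately halves $s$ and idles, until $x_{2m}=(-r,0,0)$. There it selects $z$. Since $\|z-x_{2m}\|^2/r^2\to(c-1)^2<k$ and $\epsilon_{2m}=kr^2$, iteration $2m$ is idle. Then $\epsilon_{2m+1}=0$, and
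\[
\Omega_{2m+1}=\bigl\{x:\ x^{(1)}\ge-r,\quad 2\zeta x^{(2)}\ge\zeta-r^2+2(c-1)r\,x^{(1)}\bigr\}.
\]
Every point of this set satisfies
\[
x^{(2)}\ge\frac12-\frac{(2c-1)r^2}{2\zeta}\ge\frac{(c-1)^2}{2c^2}>\frac18 .
\]
The set does not constrain $x^{(3)}$, so $x_n^{(3)}=0$. The mapping $J$ changes only the first coordinate. Hence both $x_n$ and $y_{n+1}=Jx_n$ are at distance at least $\frac1{\sqrt2}\bigl(\frac18-\frac\zeta{1-\alpha}\bigr)$ from $K$. This exceeds $\frac1{12}$ for large $m$.
\end{proof}

Theorem \ref{far} is consistent with the convergence theorem of \cite{Hi}, because the problem depends on $n$. On the same problems, rule (L) has residuals $O(n^{-1/4})$ uniformly, by Corollary \ref{rateEP}. Our upper bounds use monotonicity of $f$ and a constant $\alpha$, and do not cover pseudomonotone bifunctions or a variable $\alpha_n$. The dimension in Example 1 grows with $n$, and we have not determined the best exponent in a fixed dimension.

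\end{document}
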